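# Hitting Times Determine the Critical Penalty of Decentralized and Moreau Envelope ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the penalty $\rho$ of decentralized ADMM must be on a given network when the local objectives are weakly convex and non-smooth. For a scalar decision variable and at least three agents, ADMM approaches stationarity for all such objectives and all initial points if and only if $\rho>2\mu T$. Here $\mu$ is the weak convexity modulus per neighbor, and $T$ is the largest quasi-stationary hitting time of the random walk on the network. The same formula holds in every dimension for sums of functions of linear measurements, with $T$ given by a grounded Laplacian. We also find the exact threshold of Moreau envelope ADMM (MADM) on all sufficiently large networks. Above the threshold, the iterates converge to a stationary point on coercive semialgebraic problems, including robust phase retrieval. At or below it, they can oscillate forever even when the global objective is strongly convex. In particular, the degree condition previously proposed for MADM is not sufficient.

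## I. Introduction

Agents that fit a common model without a fusion center must agree on it by talking to their neighbors. The alternating direction method of multipliers (ADMM) enforces this agreement through a penalty parameter $\rho$. For convex objectives every $\rho>0$ works, and the network affects only the speed, through quantities such as the mixing time of its random walk [2]. For non-convex objectives, $\rho$ decides whether the method converges at all.

The classical non-convex analyses bound the dual step by means of a Lipschitz gradient [3], [4], and tight parameter ranges are known in that setting [5]. Other approaches change the algorithm or add a hypothesis. They use a slowly moving proximal center [6], an outer proximal loop [7], an implicit regularity condition on subgradients [8], or a weak Minty condition [9]. The strongest result we know for unmodified ADMM is due to Lin, Yang, Chen and Ma [10]. They prove convergence with two non-smooth blocks under a subtransversality condition, and they show that it can fail when this condition is weakened. Their penalty must be sufficiently large, depending on the objective and, on unbounded domains, on a bound for the initial point. The smallest admissible penalty is not identified.

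For weakly convex problems on networks, Mirzaeifard, Venkategowda, Jung and Werner [1] added a Moreau envelope step to decentralized ADMM. They stated that the resulting method, MADM, converges once $\rho$ times each degree exceeds the weak convexity modulus, subject to two conditions on the parameters of the new step. This criterion sees the network only through its degrees. We ask which property of the network really determines the required penalty, and whether the Moreau envelope step lowers it.

We answer both questions with a necessary and sufficient condition, uniform over objectives and initial points (Theorems 1 and 2). The threshold of ADMM is $2\mu T$, where $T$ is a hitting time and is at least the number of agents minus one. On sufficiently large networks, the threshold of MADM is an explicit algebraic function of $T$. To leading order, the Moreau envelope step lowers it exactly when that step is under-relaxed. In both cases the worst behavior is a sinusoidal oscillation around agents that are held at kinks of their objectives. The main work is to show that no nonlinear behavior causes failure at a larger penalty.

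The proof borrows three ideas. A Moreau envelope of the constrained problem enters the potential, as in Zhang and Luo [6]. Our sensitivity bound, a relative of the error bounds in [6], [10], rests on a property of weighted least squares [11]. Subgradient inequalities are combined in the frequency domain, as in [12], [13]. The new ingredient is inequality (13), which loses nothing on the critical oscillation.

***Mathematical Notations***: Superscripts count iterations, and $\Delta x^k=x^k-x^{k-1}$. A function $f$ is $\rho_f$-weakly convex if $f+\frac{\rho_f}{2}\|\cdot\|^2$ is convex, and $\partial f$ is its subdifferential. We write $t_+=\max\{t,0\}$.

## II. Problem Formulation

Let $L\ge2$ agents form a connected undirected graph with edge set $\mathcal E$ and degrees $d_i$. They minimize $f=\sum_{i=1}^Lf_i$, where $f_i:\mathbb R^N\to\mathbb R$ is known to agent $i$. Fix $\mu>0$ and, for each agent, a finite set $\mathcal A_i\subset\mathbb R^N$ of measurement directions that contains an orthonormal basis.

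**Definition 1.** The class $\mathcal F_\mu$ consists of all tuples $(f_1,\dots,f_L)$ of the form
$$f_i(x)=\sum_{a\in\mathcal A_i}\phi_{i,a}(a^{\mathsf T}x)-\frac{\mu d_i}{2}\|x\|^2,\qquad \phi_{i,a}:\mathbb R\to\mathbb R\ \text{convex}.$$

For $N=1$, this says only that $f_i$ is $\mu d_i$-weakly convex. For general $N$, it covers any weakly convex loss of one linear measurement per agent, which is the setting of the experiments in [1].

**Definition 2.** A *pinning* is a set $\mathcal I$ of $N$ pairs $(i,a)$, with $a\in\mathcal A_i$, whose vectors $a$ are linearly independent. Let $\mathcal U_{\mathcal I}$ be the space of $x=(x_1,\dots,x_L)$ with $a^{\mathsf T}x_i=0$ for all $(i,a)\in\mathcal I$, and set
$$T=\max_{\mathcal I}\ \max_{0\ne x\in\mathcal U_{\mathcal I}}\ \frac{\sum_i d_i\|x_i\|^2}{\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|^2}.\tag{1}$$

This number is finite because $\mathcal U_{\mathcal I}$ contains no nonzero consensus vector. Pinning a basis at an agent of least degree, and giving all other agents one common value, shows that
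$$T\ge L-1.$$
Section V identifies $T$ with a hitting time when $N=1$.

We work in the space $\mathcal H$ that has one copy of $\mathbb R^N$ at each end of each edge. A tuple $x$ is placed in $\mathcal H$ by putting $x_i$ at all $d_i$ ends belonging to agent $i$, and these tuples form a subspace $\mathcal U$. Let $P$ be the orthogonal projection that averages the two ends of each edge, and let $Q=I-P$. The consensus space is $\mathcal C=\mathcal U\cap\operatorname{ran}P$. On $\mathcal U$, the numerator in (1) is $\|x\|^2$ and the denominator is $2\|Qx\|^2$. Hence
$$\|Px\|\le\kappa\|Qx\|\quad\text{on every }\mathcal U_{\mathcal I},\qquad \kappa=\sqrt{2T-1}.\tag{2}$$

## III. Moreau Envelope ADMM and Its Critical Penalty

MADM has two penalties $\rho_\lambda,\rho_\beta$ and a relaxation parameter $\eta\in(0,2)$. Write
$$\rho=\rho_\lambda>\mu,\qquad \tau=\frac{\rho_\beta}{2\rho}\ge0,\qquad p=\frac\mu\rho .$$
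Let $F(x)=\rho^{-1}\sum_if_i(x_i)$ on $\mathcal U$ and $F=+\infty$ elsewhere, so that $G=F+\frac p2\|\cdot\|^2$ is convex. Starting from $z^0,\beta^0\in\operatorname{ran}P$ and $\lambda^0\in\mathcal H$, the algorithm of [1] reads
$$\begin{aligned}
x^k&=\arg\min_x\big\{F(x)+\tfrac12\|x-z^{k-1}+\lambda^{k-1}/\rho\|^2\big\},\\
z^k&=(Px^k+P\lambda^{k-1}/\rho+\tau\beta^{k-1})/(1+\tau),\\
\beta^k&=\beta^{k-1}+\eta(z^k-\beta^{k-1}),\\
\lambda^k&=\lambda^{k-1}+\rho(x^k-z^k).
\end{aligned}\tag{3}$$
Decentralized ADMM is the case $\tau=0$. There $\beta$ has no effect, and we take $\eta=1$.

Introduce
$$y^k=Px^k,\quad r^k=Qx^k,\quad u^k=-Q\lambda^k/\rho,\quad e^k=z^k-\beta^{k-1},\quad q^k=\Delta z^k+\tau e^k .$$
Given the $\lambda$-step, the $z$-step is equivalent to $P\lambda^k=\rho\tau e^k$. The other steps give, for $k\ge2$,
$$g^k:=u^k-q^k\in\partial F(x^k),\qquad \Delta u^k=-r^k,\tag{4}$$
$$y^k=z^k+\tau\Delta e^k,\qquad \Delta z^k=\eta e^k+(1-\eta)\Delta e^k .$$
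Therefore, for $k\ge3$,
$$\Delta y^k=D(\Delta)e^k,\qquad q^k=E(\Delta)e^k,\tag{5}$$
where $D(\delta)=\eta+(1-\eta)\delta+\tau\delta^2$ and $E(\delta)=\eta+\tau+(1-\eta)\delta$.

At frequency $\omega$, the operator $\Delta$ multiplies by $\delta=1-\exp(-\mathrm i\omega)$. Put $s=|\delta|^2=\delta+\bar\delta\in[0,4]$. Expanding with $\delta=s-\bar\delta$ and $\bar\delta^2=s\bar\delta-s$ gives $|D|^2=Z$ and $E\bar D=K+M\bar\delta$, where
$$\begin{aligned}
Z(s)&=\eta^2+(1-\eta-2\eta\tau)s+\tau(1+\tau)s^2,\\
K(s)&=\eta(\eta+\tau)+(1+\tau)(1-\eta-\tau)s,\\
M(s)&=\tau(1-\eta)+\tau(1+\tau)s.
\end{aligned}$$
Define
$$\mathsf k(s)=\frac{Z}{sK},\qquad \mathsf p(s)=\frac{s(K+M)}{Z+sK}.$$
Since $\delta E/D=(K\delta+sM)/Z$ and $1/\delta=\bar\delta/s$, we have
$$\frac1\delta+\mathsf k\,\frac{\delta E}{D}=1+\frac MK=\mathsf p\,(1+\mathsf k).\tag{6}$$

**Definition 3.** Let $s_\star$ be the smallest positive root of $(2T-1)sK(s)=Z(s)$, an equation of degree at most two. The *critical penalty* is
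$$\rho^\star=\frac{\mu}{\mathsf p(s_\star)}=2\mu T\,\frac{K(s_\star)}{K(s_\star)+M(s_\star)}.\tag{7}$$

For ADMM, $Z=K=1$ and $M=0$, so $\rho^\star=2\mu T$. For fixed $\tau,\eta$ and large $T$, the root exists, $s_\star=O(1/T)$, and
$$\rho^\star=2\Gamma\mu T+O(\mu),\qquad \Gamma=\frac{\eta(\eta+\tau)}{\eta^2+\tau}\in(0,2).\tag{8}$$

## IV. Convergence Proof

This section shows that (7) is the exact threshold. We use two assumptions.

**Assumption 1.** The graph is connected and $(f_1,\dots,f_L)\in\mathcal F_\mu$.

**Assumption 2.** The global objective $f$ is bounded below.

*Remark.* The iterates are not assumed to be bounded, and the individual $f_i$ may be unbounded below.

Lemma 1 bounds the mixed differences of a saddle function in terms of $T$. Lemma 2 turns this into inequalities along the iterates. Lemma 3 finds weights that combine them without loss, and Lemma 4 sums the result.

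For $r\in Q\mathcal U$ and $b\in\operatorname{ran}P$, let
$$S(r,b)=\min\{G(x)-\langle b,x\rangle:\ x\in\mathcal U,\ Qx=r\}.$$

**Lemma 1.** *The minimum is attained, $S$ is concave in $b$, and*
$$|S(r,b)-S(r',b)-S(r,b')+S(r',b')|\le\kappa\|r-r'\|\,\|b-b'\|.\tag{9}$$

*Proof.* The feasible set is a translate $x^\circ+\mathcal C$. By Assumption 2, $G$ grows at least quadratically on $\mathcal C$. It also does so on the translate, because $G(x^\circ+c)\ge2G(c/2)-G(-x^\circ)$. Thus the minimum is attained. As a minimum of affine functions of $b$, it is concave.

Suppose first that all $\phi_{i,a}$ are smooth and strongly convex. The minimizer $x(r,b)$ is then smooth, and $\nabla_bS=-Px(r,b)$. Write $x_i=x_i^\circ+c$ with $c\in\mathbb R^N$. Fix $b$ and move $x^\circ$ with velocity $\dot x^\circ$. Differentiating the optimality condition for $c$ gives
$$\sum_i\sum_{a\in\mathcal A_i}\phi_{i,a}''(a^{\mathsf T}x_i)\;a\,a^{\mathsf T}(\dot x_i^\circ+\dot c)=0 .$$
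So $\dot c$ is a weighted least-squares solution of the equations $a^{\mathsf T}(\dot x_i^\circ+\dot c)=0$. For a system of full column rank with positive weights, this solution is a convex combination of the solutions of the nonsingular square subsystems [11].

These subsystems are the pinnings. Hence $\dot x$ is a convex combination of vectors in the spaces $\mathcal U_{\mathcal I}$, each with $Q$-component $\dot r$. By (2), $\|P\dot x\|\le\kappa\|\dot r\|$. Thus $\nabla_bS$ is $\kappa$-Lipschitz in $r$, which gives (9).

In general, convolve each $\phi_{i,a}(t)$ with a symmetric mollifier of width $1/n$ and add $t^2/n$. The new functions dominate the old ones and converge to them pointwise. The new minima are therefore at least $S$, and evaluation at a minimizer for $S$ shows that they converge to $S$. So (9) passes to the limit. ∎

Put $b^k=py^k-q^k$ and $\bar b^k=(1-p)b^{k-1}+pb^k$. Define the values
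$$\mathcal L_k=F(x^k)-\langle u^k,r^k\rangle,$$
$$\Phi_k=\min_{x\in\mathcal C}\Big\{F(x)+\frac p2\|x-b^k/p\|^2\Big\}=S(0,b^k)+\frac{\|b^k\|^2}{2p},$$
and the following quadratic expressions, whose index $k$ we suppress:
$$\begin{aligned}
\hat A_1&=\|r^k\|^2-\tfrac p2\|\Delta r^k\|^2,&\hat B_1&=\langle q^{k-1},\Delta y^k\rangle+\tfrac p2\|\Delta y^k\|^2,\\
\hat A_2&=\langle r^k,r^{k-1}\rangle+\tfrac p2\|\Delta r^k\|^2,\quad&\hat B_2&=\langle q^{k},\Delta y^k\rangle-\tfrac p2\|\Delta y^k\|^2 .
\end{aligned}$$

**Lemma 2.** *Let $k\ge3$. The minimum defining $\Phi_k$ is attained at a point $\hat x^k$ with $\|\hat x^k-y^k\|\le\kappa\|r^k\|$, and*
$$\mathcal L_k\le\Phi_k+\tfrac p2\|r^k\|^2,\tag{10}$$
$$\hat A_1-\hat B_1\le\Delta\mathcal L_k\le\hat A_2-\hat B_2.\tag{11}$$
*Moreover, let $\xi^k\in\operatorname{ran}P$ be any sequence and put $\tilde b^k=\bar b^k-\xi^k$. There are numbers $\Omega_k$ such that*
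$$|\Omega_k-\Phi_k+(1-p)\mathcal L_k|\le\kappa\|r^k\|\|b^k-\tilde b^k\|+\frac{\|q^k\|^2}{2p},\tag{12}$$
$$\Delta\Omega_k+(1-p)\hat A_1+p\hat B_2\le\kappa\|\Delta r^k\|\|\xi^k\|+\kappa\|r^{k-1}\|\|\Delta\tilde b^k\|.\tag{13}$$

*Proof.* Weak convexity gives
$$\langle g^{k-1},\Delta x^k\rangle-\tfrac p2\|\Delta x^k\|^2\le\Delta F(x^k)\le\langle g^k,\Delta x^k\rangle+\tfrac p2\|\Delta x^k\|^2 .$$
By (4),
$$\Delta\langle u^k,r^k\rangle=\langle u^{k-1},\Delta r^k\rangle-\|r^k\|^2=\langle u^k,\Delta r^k\rangle-\langle r^k,r^{k-1}\rangle .$$
Subtracting yields (11).

Let $v^k=u^k+pr^k$. Then $b^k+v^k\in\partial G(x^k)$, so $S_k:=S(r^k,b^k)=G(x^k)-\langle b^k,y^k\rangle$, and for all $r,b$,
$$S(r,b^k)\ge S_k+\langle v^k,r-r^k\rangle,\qquad S(r^k,b)\le S_k-\langle y^k,b-b^k\rangle.\tag{14}$$
Set
$$\sigma_k=\langle u^k,r^k\rangle+\tfrac p2\|r^k\|^2,\qquad \psi_k=\langle b^k,y^k\rangle-\tfrac p2\|y^k\|^2=\frac{\|b^k\|^2-\|q^k\|^2}{2p}.$$
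Direct expansion gives
$$S_k=\mathcal L_k+\sigma_k-\psi_k,\quad \langle v^{k-1},\Delta r^k\rangle=\Delta\sigma_k+\hat A_1,\quad \langle y^{k-1},\Delta b^k\rangle=\Delta\psi_k+\hat B_2.\tag{15}$$
Taking $r=0$ in (14) now proves (10).

By (9) and (14), the convex function
$$b\mapsto-S(0,b)-\langle y^k,b\rangle+\kappa\|r^k\|\|b-b^k\|$$
is minimal at $b^k$. Hence $-S(0,\cdot)$ has a subgradient $\hat x^k$ at $b^k$ within distance $\kappa\|r^k\|$ of $y^k$. Since $-S(0,\cdot)$ is the conjugate of the restriction of $G$ to $\operatorname{ran}P$, this subgradient attains the minimum in $\Phi_k$.

Next, concavity in $b$ and (14) give
$$\begin{aligned}
S(r^k,\bar b^k)&\ge(1-p)\big(S_{k-1}+\langle v^{k-1},\Delta r^k\rangle\big)+pS_k,\\
S(r^{k-1},\bar b^k)&\le S_{k-1}-p\langle y^{k-1},\Delta b^k\rangle .
\end{aligned}$$
Subtracting and using (15), we obtain
$$S(r^k,\bar b^k)-S(r^{k-1},\bar b^k)\ge\Delta(p\mathcal L_k+\sigma_k)+(1-p)\hat A_1+p\hat B_2 .$$
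For an upper bound, let $R_k=S(r^k,\tilde b^k)-S(0,\tilde b^k)$. Two applications of (9) give
$$\begin{aligned}
S(r^k,\bar b^k)-S(r^{k-1},\bar b^k)&\le S(r^k,\tilde b^k)-S(r^{k-1},\tilde b^k)+\kappa\|\Delta r^k\|\|\xi^k\|\\
&\le\Delta R_k+\kappa\|r^{k-1}\|\|\Delta\tilde b^k\|+\kappa\|\Delta r^k\|\|\xi^k\| .
\end{aligned}$$
Thus $\Omega_k=p\mathcal L_k+\sigma_k-R_k$ satisfies (13).

Finally, replacing $\tilde b^k$ by $b^k$ in $R_k$ changes $\Omega_k$ by at most $\kappa\|r^k\|\|b^k-\tilde b^k\|$. By (15), the resulting value is $\Phi_k-(1-p)\mathcal L_k-\|q^k\|^2/(2p)$. This proves (12). ∎

By Parseval's identity, the sum over $k$ of each hatted expression is a weighted integral of the spectrum of $r$ or of $e$, when these sequences have finite support. We call the weight its *symbol*. By (5), the symbols are
$$\begin{aligned}
A_1&=1-ps/2,&B_1&=B_2-J+pZ,\\
A_2&=1-(1-p)s/2,\qquad&B_2&=K+(sM-pZ)/2,
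\end{aligned}$$
where $J=\operatorname{Re}(\delta E\bar D)=s(K/2+M)$. Also $\Delta\bar b^k=H(\Delta)e^k$ with $H=(1-(1-p)\delta)(pD-\delta E)$. The function
$$Y(s):=|H|^2=(1-p(1-p)s)\,(p^2Z-2pJ+s|E|^2)$$
is a polynomial of degree at most three.

**Lemma 3.** *There is $\bar s=\bar s(\tau,\eta)\in(0,4)$, with $\bar s=1/3$ for ADMM, such that the following holds for every $s_0\in(0,\bar s]$. We have $K(s_0)>0$, $Z(s_0)>0$ and $0<\mathsf p(s_0)<1/2$. For $p=\mathsf p(s_0)$ and $\kappa_0=\sqrt{\mathsf k(s_0)}$, there are $\alpha_1,\alpha_2,\ell_1>0$ and $\ell_0\in(0,1)$ such that $\ell(s)=\ell_0+\ell_1s$ satisfies*
$$(\alpha_1+1-p)A_1-\alpha_2A_2=\ell/2\quad\text{for all }s,\tag{16}$$
$$\Theta:=\frac{\kappa_0^2Y}{2\ell}+\alpha_1B_1-(\alpha_2+p)B_2<0\quad\text{on }[0,4]\setminus\{s_0\}.\tag{17}$$
*In addition, $\Theta(s_0)=0$ and $Y(s_0)>0$.*

*Proof.* The claims on $K$, $Z$ and $\mathsf p$ hold for small $s_0$, and for $s_0\le1/3$ in the case of ADMM. Let $\ell_*=1-p(1-p)s_0$. For $\theta\in(0,1)$, set
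$$\ell_0=\theta\ell_*,\quad \ell_1=\frac{(1-\theta)\ell_*}{s_0},\quad \alpha_2=\frac{\ell_1+p\ell_0/2}{1-2p},\quad \alpha_1=\alpha_2+\frac{\ell_0}2-1+p .$$
Then (16) holds, $\ell(s_0)=\ell_*$, and
$$\Theta=\frac{\kappa_0^2Y}{2\ell}-\alpha_1(J-pZ)-\Big(1-\frac{\ell_0}2\Big)B_2 .$$

At $s=s_0$ we have $pZ=s(K+M)-psK$, which gives $B_1=KA_1$ and $B_2=KA_2$. Identity (6) there reads $\kappa_0^2\delta(pD-\delta E)=(1-p\delta)D$. Since $|1-p\delta|^2=\ell_*$, it gives $\kappa_0^2Y(s_0)=K\ell_*^2>0$. Together with (16), these facts yield
$$\Theta(s_0)=K\big(\ell_*-(1-p)A_1-pA_2\big)=0 .$$
We choose $\theta$ to make this zero double. With all functions evaluated at $s_0$,
$$\Theta'(s_0)=\frac{\kappa_0^2Y'}{2\ell_*}-\frac{K\ell_1}{2}-\alpha_1(J'-pZ')-\Big(1-\frac{\ell_0}2\Big)B_2',\tag{18}$$
which is affine in $\theta$.

*ADMM.* Here $s_0=p/(1-p)=\kappa_0^{-2}$, $p\le1/4$, $\ell_*=1-p^2$, and
$$Y=(1-p(1-p)s)(p^2+(1-p)s).$$
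The choice $\theta=2/(4-5p)$ gives
$$\ell_1=\frac{(1-p)(1-p^2)(2-5p)}{p(4-5p)},\qquad \alpha_1=\frac{(1-p)(2-4p+3p^2)}{p(4-5p)}>0,$$
$$2\Theta'(s_0)=\frac{(1-p)(1-p-p^2)}p-\ell_1-\alpha_1=0 .$$
The root $s_1$ of $\ell$ satisfies $(1-p)s_1=-2p/(2-5p)<-p^2$, so $Y(s_1)<0$. By polynomial division, $\Theta$ is an affine function plus $\kappa_0^2Y(s_1)/(2\ell)$. It is therefore strictly concave on $[0,4]$, and (17) follows.

*General $\tau,\eta$.* Let $s_0\to0$, and write $K_0=\eta(\eta+\tau)$. Then $\ell_*\to1$, $Y\to s|E|^2$ coefficientwise, and
$$\frac p{s_0}\to\frac{K_0}{\Gamma\eta^2},\qquad \kappa_0^2s_0\to\frac{\eta}{\eta+\tau},\qquad s_0\ell_1\to1-\theta,\qquad s_0\alpha_1\to1-\theta,$$
uniformly in $\theta$. Since $K_0/2+J'(0)=K_0/\Gamma$, equation (18) shows that the affine function $\theta\mapsto s_0\Theta'(s_0)$ converges to
$$K_0/2-(1-\theta)K_0/\Gamma .$$
For small $s_0$ it therefore has a root $\theta\in(0,1)$, with $1-\theta\to\Gamma/2$. For this choice, $\alpha_1\to+\infty$ and $\alpha_1pZ(0)\to K_0/2$. As $\kappa_0^2Y(0)=\kappa_0^2p^2\eta^2\to0$, we get
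$$\Theta(0)\to\frac{K_0}2-\Big(\frac12+\frac\Gamma4\Big)K_0<0 .$$
At $s=4$, the ratio $\kappa_0^2/\ell(4)$ stays bounded, while
$$J(4)=2(2-\eta+\tau)(2-\eta+4\tau)>0 .$$
Hence $\Theta(4)\to-\infty$.

The polynomial $\ell\Theta$ has degree at most three and a double zero at $s_0$. It is thus $(s-s_0)^2$ times an affine function. For small $s_0$, that function is negative at $0$ and at $4$, which proves (17). ∎

Define
$$T_0(\tau,\eta)=\frac{1+\mathsf k(\bar s)}2 .$$
Since $\mathsf k(s)\to\infty$ as $s\downarrow0$, the condition $T\ge T_0$ ensures that $s_\star$ exists, that $s_\star\le\bar s$, and that $\mathsf k>\kappa^2$ on $(0,s_\star)$. This condition holds on every network with $L\ge T_0+1$. For ADMM, $T_0=2$, so three agents suffice.

**Lemma 4.** *Let $T\ge T_0$ and $\rho>\rho^\star$. There are $\gamma\in(0,1)$, $c,C>0$ and integers $m_0>w\ge2$, depending only on $p,\tau,\eta,T$, with the following property. Put*
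$$V_k=\Phi_k-\gamma\mathcal L_k,\qquad \varepsilon_k=\|r^k\|^2+\|e^k\|^2,\qquad \bar\varepsilon_k=\sum_{|j-k|\le w}\varepsilon_j .$$
*Then, for $n\ge m\ge m_0$,*
$$V_n+c\sum_{k=m}^n\varepsilon_k\le V_m+C(\bar\varepsilon_m+\bar\varepsilon_n).\tag{19}$$

*Proof.* Since $0<p<\mathsf p(s_\star)$, there is $s_0\in(0,s_\star)$ with $\mathsf p(s_0)=p$. Apply Lemma 3, and note that $\nu:=\kappa/\kappa_0<1$. By Young's inequality, the right side of (13) is at most
$$\hat U=\frac\nu2\big(\ell_1\|\Delta r^k\|^2+\ell_0\|r^{k-1}\|^2\big)+\frac{\nu\kappa_0^2}2\Big(\frac{\|\xi^k\|^2}{\ell_1}+\frac{\|\Delta\tilde b^k\|^2}{\ell_0}\Big).$$
Let $W_k=\Omega_k+(\alpha_2-\alpha_1)\mathcal L_k$. Adding the two sides of (11), with weights $\alpha_1$ and $\alpha_2$, to (13) gives
$$\Delta W_k\le\hat U-(\alpha_1+1-p)\hat A_1+\alpha_2\hat A_2+\alpha_1\hat B_1-(\alpha_2+p)\hat B_2.\tag{20}$$

Take $\xi^k=\sum_j\Xi_je^{k-j}$, a finite two-sided sum with real coefficients and frequency response $\Xi(\omega)$. Future iterates may be used here, since $\xi$ appears only in the analysis. The right side of (20) is now a quadratic form in finitely many shifts of $r$ and $e$, without cross terms between the two.

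By (16), its symbol in $r$ is $-(1-\nu)\ell/2<0$. Its symbol in $e$ is
$$\frac{\nu\kappa_0^2}2\Big(\frac{|\Xi|^2}{\ell_1}+\frac{|H-\delta\Xi|^2}{\ell_0}\Big)+\alpha_1B_1-(\alpha_2+p)B_2 .$$
For $\Xi=\ell_1\bar\delta H/\ell$, this equals $\Theta-(1-\nu)\kappa_0^2Y/(2\ell)$, which is negative on all of $[0,4]$ by Lemma 3. This $\Xi$ is smooth in $\omega$ and has real Fourier coefficients. We replace it by a Fourier partial sum long enough that both symbols are at most $-c$ for some $c>0$.

Sum (20) over $m<k\le n$. Compare the right side with the sum over all $k\in\mathbb Z$ of the same form, applied to $(r,e)$ set to zero outside $[m,n]$. By Parseval's identity, the latter sum is at most $-c\sum_{k=m}^n\varepsilon_k$. The two sums differ only in terms within a fixed distance of $m$ or $n$. For a large enough $w$, they therefore differ by at most a constant times $\bar\varepsilon_m+\bar\varepsilon_n$.

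Finally, $b^k-\tilde b^k=(1-p)\Delta b^k+\xi^k$ is a finite combination of shifts of $e$, and $\alpha_2-\alpha_1=1-p-\ell_0/2$. So (12) gives $W_k=V_k+O(\bar\varepsilon_k)$ with $\gamma=\ell_0/2$. ∎

**Theorem 1 (convergence above the threshold).** *Let Assumptions 1 and 2 hold, $T\ge T_0$ and $\rho>\rho^\star$. For every initial point of (3), the following statements hold.*

*(i) There are points $\hat x^k\in\mathbb R^N$ such that*
$$\sum_k\Big(\sum_i\|x_i^k-\hat x^k\|^2+\operatorname{dist}(0,\partial f(\hat x^k))^2\Big)<\infty .$$
*In particular, the agents reach consensus, and every cluster point of their iterates is stationary for $f$.*

*(ii) If $f$ is coercive, the sequence $(x^k,z^k,\beta^k,\lambda^k)$ is bounded.*

*(iii) If, in addition, the $f_i$ are semialgebraic, this sequence converges.*

*Proof.* (i) Let $F_*=\inf_{\mathcal C}F$. By (10),
$$V_n\ge(1-\gamma)\Phi_n-\varepsilon_n\ge(1-\gamma)F_*-\varepsilon_n.\tag{21}$$
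With $\Sigma_n=\sum_{k=m_0}^n\varepsilon_k$, inequality (19) gives, for $n>m_0+w$,
$$c\,\Sigma_n\le C_0+(C+1)(\Sigma_{n+w}-\Sigma_{n-w-1}),$$
where $C_0=|V_{m_0}-(1-\gamma)F_*|+C\bar\varepsilon_{m_0}$. If $\Sigma_n$ ever exceeds $2C_0/c$, then from that point on
$$\Sigma_{n+w}\ge\Big(1+\frac{c}{2(C+1)}\Big)\Sigma_{n-w-1}.$$
Thus either $\Sigma_\infty\le2C_0/c$ or $\Sigma_n$ grows exponentially.

We first exclude exponential growth when $\langle g^k,x^k\rangle$ is bounded below. By (4),
$$-\langle g^k,x^k\rangle=\langle u^k,\Delta u^k\rangle+\langle z^k+\tau\Delta e^k,\ \Delta z^k+\tau e^k\rangle .$$
Because $\eta<2$, we have $2\eta\langle z^k,e^k\rangle\ge\Delta\|\beta^k\|^2$. The identity $\Delta z^k=\frac\eta2(e^k+e^{k-1})+(1-\frac\eta2)\Delta e^k$ likewise gives $2\langle\Delta e^k,\Delta z^k\rangle\ge\eta\Delta\|e^k\|^2$. Hence
$$\Delta\Big(\|u^k\|^2+\|z^k\|^2+\frac\tau\eta\|\beta^k\|^2+\tau(\eta+\tau)\|e^k\|^2\Big)\le-2\langle g^k,x^k\rangle .$$
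So $u^k$ and $z^k$ are $O(\sqrt k)$, and so is $\beta^k=(1-\eta)\beta^{k-1}+\eta z^k$. Then $\varepsilon_k=O(k)$, and therefore $\Sigma_\infty\le2C_0/c$.

In the general case, add $\mu d_i\sum_{a\in\mathcal A_i}(|a^{\mathsf T}x|-R)_+^2$ to $f_i$. The new tuple lies in $\mathcal F_\mu$ and keeps the lower bound $F_*$. Since $\mathcal A_i$ contains an orthonormal basis, every subgradient $g$ of the new $f_i$ at $x$ satisfies
$$g^{\mathsf T}x\ge\mu d_i\|x\|^2-O(\|x\|).$$
The previous case therefore applies to the new tuple. For fixed $n\ge m_0+w$ and large $R$, the modification changes neither the first $n$ iterates nor $\Phi_{m_0}$, because the added term is nonnegative and vanishes at the original minimizers. It thus leaves $C_0$ and $\Sigma_n$ unchanged. Hence $\Sigma_n\le2C_0/c$ for the original iterates and every $n$.

We have shown that $r^k$ and $e^k$ are square summable, and by (5) so is $q^k$. At the consensus point $\hat x^k$ of Lemma 2, the function $F|_{\mathcal C}$ has a subgradient of norm at most
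$$\|b^k-p\hat x^k\|\le\|q^k\|+p\kappa\|r^k\|.\tag{22}$$
Also $\|x^k-\hat x^k\|\le(1+\kappa)\|r^k\|$. Identifying $\mathcal C$ with $\mathbb R^N$ proves the summability in (i). The last claim follows because $\partial f$ has a closed graph.

(ii) By (19) and (21), $F(\hat x^k)\le\Phi_k$ is bounded above. So $\hat x^k$, $x^k$, $z^k$ and $\beta^k$ are bounded. Subgradients of the $f_i$ are bounded on bounded sets, so the projection of $u^k$ onto $\mathcal U$ is bounded. This projection is injective on $Q\mathcal U$, because $\langle x,Qx\rangle=\|Qx\|^2$. Since $u^k-u^0\in Q\mathcal U$, both $u^k$ and $\lambda^k=\rho(\tau e^k-u^k)$ are bounded.

(iii) We use the Łojasiewicz inequality [14, Theorem 3.1]. Near a critical point $\bar x$, a continuous semialgebraic function $\varphi$ satisfies
$$|\varphi-\varphi(\bar x)|^\vartheta\le C'\operatorname{dist}(0,\partial\varphi)$$
for some $\vartheta\in[1/2,1)$. In particular, $\varphi$ is locally constant on its critical set. Below, the constant $C'$ may change from line to line.

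Apply this to $F|_{\mathcal C}$ and to $\mathcal L(x,u)=F(x)-\langle u,Qx\rangle$ on $\mathcal U\times\operatorname{ran}Q$. By (4), $\mathcal L$ has a subgradient of norm at most $\|q^k\|+\|r^k\|$ at $(x^k,u^k)$. The cluster set of $(x^k,u^k)$ is compact, and it is connected because the increments vanish. On this set both functions are critical and take one common value $F_\infty$. A finite cover and (22) give one exponent $\vartheta$ such that, for large $k$,
$$|\mathcal L_k-F_\infty|+|\Phi_k-F_\infty|\le C'\bar\varepsilon_k^{1/(2\vartheta)} .$$
Letting $n\to\infty$ in (19) yields $\sum_{k\ge m-w}\varepsilon_k\le C'\bar\varepsilon_m^{1/(2\vartheta)}$ for large $m$.

For $t_j=\sum_{k\ge j(2w+1)}\varepsilon_k$, this says $t_j^\vartheta\le C'\sqrt{t_j-t_{j+1}}$. Whenever $t_j>0$, it follows that
$$\sqrt{t_j-t_{j+1}}\le C'\,\frac{t_j-t_{j+1}}{t_j^\vartheta}\le\frac{C'}{1-\vartheta}\big(t_j^{1-\vartheta}-t_{j+1}^{1-\vartheta}\big).$$
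Thus $\sum_k(\|r^k\|+\|e^k\|)<\infty$, and all variables in (3) have summable increments. ∎

**Theorem 2 (failure at and below the threshold).** *Let $T\ge T_0$ and $\mu<\rho\le\rho^\star$. There is a tuple in $\mathcal F_\mu$ of coercive piecewise quadratic functions, with $f$ strongly convex, for which (3) has a bounded orbit with $\limsup_k\|Qx^k\|>0$.*

*Proof.* Let $\mathcal I$ and $\bar x$ attain the maximum in (1), and let $\Pi$ be the orthogonal projection onto $\mathcal U_{\mathcal I}$. Since $\bar x$ is extremal for a Rayleigh quotient,
$$\Pi Q\bar x=\frac{\bar x}{1+\kappa^2},\qquad \Pi P\bar x=\frac{\kappa^2\bar x}{1+\kappa^2}.$$
Put $p_\star=\mathsf p(s_\star)$, so that $p_\star\rho\le\mu$, and define
$$f_i(x)=\sum_{a:(i,a)\in\mathcal I}\big(|a^{\mathsf T}x|+\Lambda(a^{\mathsf T}x)^2\big)+\mu d_i\sum_{a\in\mathcal A_i}(|a^{\mathsf T}x|-1)_+^2-\frac{p_\star\rho\,d_i}2\|x\|^2 .$$
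Because each $\mathcal A_i$ contains an orthonormal basis, these functions are coercive and form a tuple in $\mathcal F_\mu$. The vectors in $\mathcal I$ span $\mathbb R^N$, so $f$ is strongly convex for large $\Lambda$.

Choose $\omega$ with $|\delta|^2=s_\star$, and take the real parts of
$$x^k=\epsilon\exp(\mathrm i\omega k)\,\bar x,\qquad e^k=\frac\delta DPx^k,\qquad \beta^k=\frac\eta\delta e^k,$$
$$z^k=\beta^{k-1}+e^k,\qquad \lambda^k=\rho\Big(\tau e^k+\frac{Qx^k}\delta\Big).$$
Since $z^k+\tau\Delta e^k=Px^k$, these sequences satisfy the last three steps of (3).

The first step is a strongly convex problem. It holds if the real part of
$$g^k=-\frac1\delta Qx^k-\frac{\delta E}DPx^k$$
is a subgradient of $F$ at the real part of $x^k$. By (6) and $\mathsf k(s_\star)=\kappa^2$, we have $\Pi g^k=-p_\star x^k$. So $g^k+p_\star x^k$ is orthogonal to $\mathcal U_{\mathcal I}$ and has size $O(\epsilon)$.

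For all small $x\in\mathcal U_{\mathcal I}$, the set $\partial F(x)+p_\star x$ is one fixed neighborhood of $0$ in $\mathcal U_{\mathcal I}^\perp$. It is generated by $\mathcal U^\perp$ and the subdifferentials of the absolute values at their kinks. The inclusion therefore holds for all $k$ when $\epsilon>0$ is small. Finally, the real residual $\epsilon\cos(\omega k)Q\bar x$ does not tend to zero. ∎

## V. Network Examples

*Scalar problems.* Let $N=1$. A pinning is then a single agent $j$, and (1) becomes
$$T=\max_j\frac1{1-\varrho_j},$$
where $\varrho_j$ is the spectral radius of the random walk matrix with row and column $j$ deleted. The number $1/(1-\varrho_j)$ is the mean time to hit $j$ from the quasi-stationary distribution with eigenvalue $\varrho_j$.

If $t_{\rm hit}$ is the largest mean hitting time between two agents, then
$$t_{\rm hit}/2\le T\le t_{\rm hit}.$$
The upper bound is immediate. For the lower bound, the spectral theorem bounds every mean hitting time from the stationary distribution by $T$, and $t_{\rm hit}$ is at most twice the largest of these [15, Lemma 10.2].

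On a $d$-regular graph with $\rho_f$-weakly convex objectives, $\mu=\rho_f/d$. For $L\ge3$, the thresholds of ADMM are as follows.

| Network | $T$ | Critical penalty | Degree bound $\rho_f/d$ |
|---|---|---|---|
| Complete | $L-1$ | $2\rho_f$ | $\rho_f/(L-1)$ |
| Ring | $1/(1-\cos\frac\pi L)$ | $\rho_f/(1-\cos\frac\pi L)$ | $\rho_f/2$ |
| Any $d$-regular | $\ge L-1$ | $\ge2\rho_f(L-1)/d$ | $\rho_f/d$ |

The last row includes expanders of bounded degree, so a constant spectral gap does not keep the required penalty bounded.

*The criterion of [1].* On a regular graph, the degree condition of [1, Theorem 1] holds whenever $\rho>\mu$, and its other two parameter conditions involve only $\tau$ and $\eta$. The orbit in Theorem 2 satisfies all assumptions made there. That theorem therefore fails on every sufficiently large connected regular network. Its proof bounds the whole dual increment through the $z$-step, whereas this step controls only $P\lambda^k$.

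*The Moreau envelope step.* For $\tau>0$, formula (8) gives $\Gamma<1$ exactly when $\eta<1$. The experiments in [1] use $\tau=1/40$ and $\eta=1.1$, for which $\Gamma\approx1.002$. The choice $\tau=1/2$ and $\eta=0.1$ gives $\Gamma\approx0.118$. On large networks it lowers the critical penalty by a factor of more than eight.

*Robust phase retrieval.* Let $f_i(x)=|(a_i^{\mathsf T}x)^2-o_i|$, with arbitrary observations $o_i$ and nonzero vectors $a_i$ that span $\mathbb R^N$. Take for $\mathcal A_i$ an orthonormal basis containing $a_i/\|a_i\|$, and let $\mu=\max_i2\|a_i\|^2/d_i$. The sum $f$ is coercive and the $f_i$ are semialgebraic. For $T\ge T_0$ and $\rho>\rho^\star$, Theorem 1 gives convergence to a stationary point from every initial point. The threshold does not depend on the observations, and so not on noise or outliers. It is exact for the class $\mathcal F_\mu$, and a particular instance may need less.

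*The role of the directions.* For $N\ge2$, the dependence on the sets $\mathcal A_i$ cannot be removed. Give agent 1 an orthonormal basis $a_1,\dots,a_N$. Give agent 2 its rotation $a_1',\dots,a_N'$ by a small angle $t$ in the plane of $a_1,a_2$. Pin $(1,a_2),\dots,(1,a_N),(2,a_2')$, and test (1) with $x_2=a_1'$ and $x_i=a_1$ for $i\ne2$. This gives $T\ge t^{-2}$. By Theorem 2, no finite penalty serves all weakly convex objectives of a given modulus when $N\ge2$.

## VI. Conclusions

We determined the penalty that decentralized ADMM needs for weakly convex, non-smooth objectives built from linear measurements. It is $2\mu T$ on every connected network with at least three agents, and $T$ is a hitting time in the scalar case. For MADM the threshold is (7) once $T\ge T_0(\tau,\eta)$, and under-relaxing the Moreau envelope step lowers it. Above the threshold the iterates approach stationarity from every initial point, and at or below it they can oscillate forever. For $\tau>0$ we have not computed $T_0$, and the exact threshold for $T<T_0$ remains open.
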